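# Stochastic Optimization from Few Reinforcements per Example with Applications to Learning Halfspaces Under Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider learning a linear discriminant in $\Re^d$ when the examples are hidden and the learner obtains only the losses of $k$ hypotheses of its choice on each example. We prove a lower bound that holds even if the learner receives the label and $k$ exact linear measurements of each example, chosen using all earlier observations. For centered Gaussian examples whose unknown covariance has eigenvalues in $[1/\kappa,1]$, such a learner needs $\Theta(d^3\log\kappa/k^2)$ examples to reach error $1/4$, provided $d\ge6$, $2\le k\le d/2$ and $d^C\le\kappa\le2^{2^d}$ for an absolute constant $C$. Without a margin, halfspaces are not PAC learnable even from $d-4$ measurements per example. We also give a team of continuous action automata that receives only two correct/incorrect bits per example and spends $O(d^2)$ arithmetic operations on them. Under any distribution with margin $\gamma$, and any variable classification noise with known bound $\eta<1/2$, it reaches error $\eta+\epsilon$ from $\tilde O(d^3\log(1/\gamma)(\eta+\epsilon)/\epsilon^2)$ examples. For $\eta=0$, $\epsilon\le1/5$ and $\gamma\le d^{-C}$ this is optimal up to logarithmic factors. With one such bit per example, finding a good halfspace takes $\Omega(1/\gamma^2)$ examples.**

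***Index Terms*—Classification noise, Fisher information, halfspaces, Hardy's inequality, learning automata, PAC learning, zeroth-order optimization.**

## I. Introduction

Learning a linear discriminant amounts to minimizing a risk

$$F(u)=E[\,l(y,\,u\cdot x)\,] \tag{1.1}$$

over $u\in\Re^d$, where $l$ is a loss function and the distribution of the example $(x,y)$ is unknown. Learning automata treat this as a black box problem. The learner proposes parameter vectors, the environment evaluates them on a random example, and only the resulting *reinforcements* are returned.

Rajaraman and Sastry [1] analyzed a team of this kind, built from finite action automata and the continuous action set learning automata (CALA) of [2]. Their team obtains *two* reinforcements from each example, and the continuous parameters are updated with the difference. They close by observing that a team of CALA can learn halfspaces, and that the local minima of the risk are correct even when the rate of classification noise varies with the instance. This was developed further in [3]. These analyses are asymptotic. They do not say whether reinforcements suffice for efficient distribution-free learning, how many examples are needed, or what each additional reinforcement is worth.

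In this paper we address these questions. The results are as follows.

1) Suppose the learner receives the label and $k\le d-3$ real linear measurements of each example, which is more than $k$ reinforcements provide. On Gaussian examples with condition number $\kappa\ge d^C$, it needs $\Omega(H\log\kappa)$ examples, where
$$H=H(d,k)=d(d-k)^2/k^2. \tag{1.2}$$
The same bound holds for noise-free least squares. For classification with $2\le k\le d/2$ and $\kappa\le2^{2^d}$, it is tight up to a constant (Theorems 4.1 and 5.1).

2) Two binary reinforcements suffice for an explicit team. On any sequence of $T$ examples with margin $\gamma$ and noise rates at most a known $\eta$, it makes at most $(1+\alpha)\eta T+\tilde O(d^3\log(1/\gamma)/\alpha)$ errors with high probability, for any chosen $\alpha\in(0,1]$ (Theorem 3.3).

3) For every fixed $k\ge2$, the noise-free sample complexity over all distributions with margin $\gamma\le d^{-C}$ is $d^3\log(1/\gamma)/\epsilon$ up to logarithmic factors, when $d\ge k+4$ and $\epsilon\le1/5$. This holds for binary reinforcements and for real measurements alike (Theorems 6.1 and 6.2). With one binary reinforcement, the dependence on $\log(1/\gamma)$ is exponential (Theorem 5.2).

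When the examples are visible, halfspaces can be learned in polynomial time under uniform noise [4], [5]. Under variable noise, now called Massart noise, they can be learned to error $\eta+\epsilon$ [6]–[8]. Statistical query lower bounds indicate that this error cannot be improved efficiently in general [9], [10]. For arbitrary sequences, [11] obtains $\eta T+O(T^{3/4}/\gamma)$ errors, and for independent examples [12] uses $\tilde O(1/(\gamma\epsilon)^2)$ of them. All these algorithms use $x$ itself. In contrast, polynomially accurate values of the risk alone do not suffice to learn halfspaces [13].

The cost of limited observation has mostly been studied with accuracy measured against norm bounds. There, two function values in place of a gradient cost a factor of about $d$ [14]. Observing $k$ attributes per example, a model going back to [15], costs a factor $d/k$ [16]. Estimating a covariance from nonadaptive random projections costs a factor $d^2/k^2$ [17]. We show that for the scale-free goal of classification the factor is $d^2\log\kappa/k^2$, even with adaptive measurements and even though only a vector is sought.

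The closest work to our lower bound is that of N. Rajaraman and Han [18] on bandit convex optimization. Three ideas that we use appear there: hiding a vector behind an unknown linear map, tracking a partial trace of the posterior Fisher information, and converting it into anticoncentration by a functional inequality. We combine Hardy's inequality with a determinant potential. The combination is invariant under linear rescaling, so it charges for every bit of precision in every direction.

Section II describes the models and the algorithm, which is analyzed in Section III. Section IV proves the lower bound. Section V treats two special cases, Section VI gives the application to PAC learning, and Section VII concludes the paper.

## II. Problem Formulation

Throughout, $c$ and $C$ denote positive absolute constants, which may change between statements. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $L=\ln(4/\gamma)$. The notation $\tilde O$ hides powers of the logarithms of $d$, $T$, $L$, $1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.

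*Definition 2.1:* The *binary reinforcement* of $u\neq0$ on an example $(x,y)\in\Re^d\times\{\pm1\}$ is $+1$ if $y\,u\cdot x>0$, and $-1$ otherwise. Under a given distribution, $\mathrm{err}(u)$ is the probability that it is $-1$.

*Definition 2.2:* A *$k$-measurement learner* chooses at instant $t$ a matrix $U_t\in\Re^{d\times k}$, as a function of its earlier observations and private randomness. It then observes $U_t^Tx_t$ and $y_t$ for a fresh example. Finally it outputs an arbitrary function on $\Re^d$. Its time and memory are unrestricted.

Such a learner can evaluate any loss of the form in (1.1) at $k$ parameter vectors. Our lower bound concerns these learners, while our team uses only two binary reinforcements.

*Definition 2.3:* Let $\gamma\in(0,1]$ and $\eta\in[0,1/2)$. A *$(\gamma,\eta)$-environment* has a fixed unit vector $w^*$. At instant $t$ it chooses, as functions of the past, a vector $x_t\ne0$ with $|w^*\cdot x_t|\ge\gamma\|x_t\|$ and a noise rate $\nu_t\le\eta$. The label is $\mathrm{sgn}(w^*\cdot x_t)$, reversed with probability $\nu_t$. Given the past, the example is independent of the learner's random choices at instant $t$.

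We now describe the team. Given $\eta$, a horizon $T$, $\delta\in(0,1)$ and $\alpha\in(0,1]$, set

$$\begin{gathered}\beta=1-2\eta,\qquad M=4\sqrt{\ln(4dT/\delta)},\qquad R=24Md,\\ N=2d+400M^4,\qquad \lambda=\frac{\alpha}{16N},\qquad b=\frac{\lambda}{MR}.\end{gathered} \tag{2.3}$$

The state consists of a vector $\mu$, a $d\times d$ matrix $A$ and a scalar counter $\chi$. Initially these are $0$, $I$ and $0$. At each instant the team draws $\xi,\zeta\sim\mathcal N(0,I)$ and $\theta$ uniform on $[0,1]$, independently, and plays

$$u=\mu+A\xi,\qquad v=\theta\mu+A\zeta. \tag{2.4}$$

Let $r$ and $r'$ be the binary reinforcements of $u$ and $v$. With

$$z=(1-\beta r)\,r',\qquad D=\frac{z\,A\zeta}{1-bz\,\xi\cdot\zeta},$$

where the denominator is almost surely nonzero, the update is

$$\mu\leftarrow\mu+\lambda D,\qquad A\leftarrow A+bD\xi^T, \tag{2.5}$$

$$\chi\leftarrow\chi+\lambda(r-\beta)-4\lambda z\,\xi\cdot\zeta+3\lambda^2Nz^2. \tag{2.6}$$

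If now $\chi\ge R^2/8$, the team replaces $A$ by $2A$ and resets $\chi$ to zero. We say that it makes an *error* when $r=-1$.

*Remark 2.1:* The $j$th automaton holds $\mu_j$, the $j$th row of $A$ and a copy of $\chi$. It needs only the common signals $\xi,\zeta,\theta,r,r'$, and not the states of the other automata. An instant costs $O(d^2)$ operations in all, and $\gamma$ need not be known.

*Remark 2.2:* The essential departure from [1] is the *product* $rr'$. It does not depend on the label, and it tells the team about the geometry of the unseen examples. Adapting the covariance of a Gaussian search distribution is familiar from evolution strategies [19]. The random factor $\theta$ produces, in expectation, the inverse-margin weighting of [11], [12]. The analysis below follows the volume argument of the ellipsoid method and its stochastic form in [20].

## III. Analysis of the Algorithm

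We first outline the argument. Let $\mathbf e_j$ be the standard unit vectors, and consider the $2d$ *reference vectors*

$$w=\tfrac R4\,(w^*\pm\gamma\mathbf e_j),\qquad 1\le j\le d. \tag{3.7}$$

Each has norm at most $R/2$ and satisfies $(w\cdot x_t)(w^*\cdot x_t)\ge0$ for all $t$. We show that they all stay in the ellipsoid $\{\mu+Af:\|f\|\le R\}$, which therefore cannot become too small. On the other hand, errors in excess of the rate $\eta$ reduce its volume.

Fix a reference vector and put $f=A^{-1}(w-\mu)$. A superscript $+$ denotes the value after (2.5) and (2.6), before any doubling. Since $A^+=A(I-bz\zeta\xi^T)^{-1}$ and $D=zA^+\zeta$,

$$f^+=f-z(\lambda+b\,\xi\cdot f)\,\zeta,\qquad \det A^+=\frac{\det A}{1-bz\,\xi\cdot\zeta}. \tag{3.8}$$

Define

$$X=-z(\lambda+b\,\xi\cdot f)(\zeta\cdot f)+\lambda(\beta-r)+4\lambda z\,\xi\cdot\zeta.$$

From (2.6) and (3.8),

$$\tfrac12\|f^+\|^2-\tfrac12\|f\|^2=\chi^+-\chi+X+\tfrac12z^2(\lambda+b\,\xi\cdot f)^2\|\zeta\|^2-3\lambda^2Nz^2. \tag{3.9}$$

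*Lemma 3.1:* If $\|f\|\le R$ then, conditioned on the past and on the current $x$, $E[X]\le\lambda Re^{-M^2/4}$.

*Proof:* Negating both $x$ and $y$ changes no reinforcement. So we may assume $w^*\cdot x>0$, and then $\beta':=E[y]\ge\beta$. Put

$$a=\frac{A^Tx}{\|A^Tx\|},\qquad m=\frac{\mu\cdot x}{\|A^Tx\|},\qquad m^*=\frac{w\cdot x}{\|A^Tx\|}\ge0,\qquad s=a\cdot f=m^*-m.$$

Let $h=\mathrm{sgn}(m+\xi\cdot a)$ and $h'=\mathrm{sgn}(\theta m+\zeta\cdot a)$. Then $r=yh$ and $z=(y-\beta h)h'$. Define

$$p=2\Phi(m)-1,\qquad q=2\phi(m),\qquad \omega=\int_0^12\phi(\theta m)\,d\theta.$$

We have $E[h]=p=\omega m$, $E[h\xi]=qa$ and $E[h'\zeta]=\omega a$. By independence of $y$, $\xi$ and $(\zeta,\theta)$,

$$\begin{aligned}E[z\,\zeta\cdot f]&=(\beta'-\beta p)\omega s,& E[r]&=\beta'p,\\ E[z(\xi\cdot f)(\zeta\cdot f)]&=-\beta q\omega s^2,& E[z\,\xi\cdot\zeta]&=-\beta q\omega.\end{aligned}$$

Using $\omega s=\omega m^*-p$, we get

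$$E[X]=-\lambda(\beta'-\beta p)\omega m^*+\lambda\beta(1-p^2)+\beta q\omega(bs^2-4\lambda).$$

Comparing a square with its inscribed disc gives $1-p^2\le e^{-m^2/2}\le2q$. The normal tail bound gives $1-p^2\le2q/|m|$. Also $\omega\ge\frac23\min(1,1/|m|)$, since $2\Phi(1)-1>2/3$. Hence $1-p^2\le3q\omega$, and

$$E[X]\le\beta\omega\left[-\lambda(1-p)m^*+q(bs^2-\lambda)\right]. \tag{3.10}$$

Suppose $|m|\le M-1$. The standard inequality $\phi(m)\le(1+|m|)(1-\Phi(m))$ gives $q\le M(1-p)$. Since $|s|\le R$, we have $bs^2\le\lambda(m^*+|m|)/M$. So the bracket in (3.10) is nonpositive.

If $|m|>M-1$, the right side of (3.10) is at most $qbR^2\le\lambda Re^{-(M-1)^2/2}$. This suffices because $M\ge4$. ■

For a given reference vector, let $\mathcal G_t$ be the event that at instant $t$

$$|\xi\cdot f|\le M\|f\|,\quad|\zeta\cdot f|\le M\|f\|,\quad|\xi\cdot\zeta|\le M\|\zeta\|,\quad\|\zeta\|\le\sqrt d+M.$$

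It fails with conditional probability at most $7e^{-M^2/2}$. It implies $\|\zeta\|\le R$ and $\|\zeta\|^2\le N$.

*Lemma 3.2:* With probability at least $1-\delta$, the following holds for every reference vector. All the events $\mathcal G_t$ occur, and after every instant $\|f\|\le R$ and $\chi\ge-R^2/4$.

*Proof:* Let $\tilde X_t$ equal $X_t$ if $\mathcal G_t$ occurs and $\|f\|\le R$ at the start of instant $t$. Let it be zero otherwise.

When $\|f\|\le R$, the bound $|z|\le2$ gives $E[X^2]^{1/2}\le4\lambda R$. By Lemma 3.1 and the Cauchy–Schwarz inequality, the conditional mean of $\tilde X_t$ is at most $12\lambda Re^{-M^2/4}$. Since $|\beta-r|=|z|$, we also have $|\tilde X_t|\le7\lambda MR|z_t|$. With $\tau=8M^2/R^2$, the choices (2.3) therefore give

$$\tau E[\tilde X_t\mid\text{past}]\le1/T,\qquad\tau|\tilde X_t|\le1/2,\qquad\tau\tilde X_t^2\le\lambda^2Nz_t^2.$$

For $s\ge-1/2$ we have $e^{s-s^2}\le1+s$. So, for any starting instant $i$, the products of $\exp(\tau\tilde X_t-\tau^2\tilde X_t^2)/(1+1/T)$ over $t\ge i$ form a nonnegative supermartingale. By the maximal inequality, except with probability $e^{1-M^2}$,

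$$\sum_{t=i}^{j}\left(\tilde X_t-\lambda^2Nz_t^2\right)\le\frac{M^2}{\tau}=\frac{R^2}8\qquad\text{for all } j\le T. \tag{3.11}$$

Since $2dT(7e^{-M^2/2}+e^{1-M^2})\le\delta$, we may assume (3.11) and $\mathcal G_t$ for all $i$, $t$ and all reference vectors.

Call the instants between successive doublings an epoch. We show by induction that each epoch starts with $\|f\|\le R/2$ and that $\|f\|\le R$ throughout it. The first epoch starts in this way by (3.7).

While $\|f\|\le R$, we have $|b\,\xi\cdot f|\le\lambda$, so the last two terms of (3.9) sum to at most $-\lambda^2Nz^2$. Summing (3.9) from the start of the epoch and using (3.11),

$$\tfrac12\|f^+\|^2\le R^2/4+\chi^+.$$

This shows $\chi^+\ge-R^2/4$. The counter is below $R^2/8$ before the step, and it increases by at most $2\lambda+8\lambda MR+12\lambda^2N\le R^2/8$. Hence $\|f^+\|\le R$. A doubling halves $f$, which completes the induction. ■

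*Theorem 3.3:* In any $(\gamma,\eta)$-environment, with probability at least $1-\delta$, the number $n_T$ of errors of the team in $T$ instants satisfies

$$n_T\le(1+\alpha)\eta T+\frac{8NR^2L}{\alpha},\qquad\text{where } NR^2=\tilde O(d^3). \tag{3.12}$$

*Proof:* We work on the event of Lemma 3.2. Let $V=4MR\ln|\det A|+\chi$, which is initially zero.

We have $|bz\,\xi\cdot\zeta|\le2\lambda\le1/2$, and $-\ln(1-s)\le s+s^2$ for $|s|\le1/2$. By (3.8), the first term of $V$ increases in one step by at most

$$4\lambda z\,\xi\cdot\zeta+\frac{4M}{R}\lambda^2z^2\|\zeta\|^2\le4\lambda z\,\xi\cdot\zeta+\lambda^2Nz^2.$$

So $V^+-V\le\lambda(r-\beta)+4\lambda^2Nz^2$. A doubling changes $V$ by at most $4MRd\ln2-R^2/8<0$.

At the end, the two reference vectors with index $j$ differ by $R\gamma\mathbf e_j/2$, and both have $\|f\|\le R$. Thus $\|A^{-1}\mathbf e_j\|\le4/\gamma$. Hadamard's inequality gives $\ln|\det A|\ge-dL$, so the final $V$ is at least $-R^2L/6-R^2/4\ge-R^2L/2$.

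Let $\Delta=\sum_t(\beta-r_t)=2(n_T-\eta T)$. We may assume $\Delta\ge0$. The identity $z^2=1-\beta^2+2\beta(\beta-r)$ gives $\sum_tz_t^2\le4\eta T+2\Delta$. Combining the two bounds on $V$,

$$\Delta\le\frac{R^2L}{2\lambda}+\frac\alpha4(4\eta T+2\Delta).$$

Since $\alpha\le1$, this gives $\Delta/2\le R^2L/(2\lambda)+\alpha\eta T$, which is (3.12). ■

*Remark 3.1:* If $\gamma$ is known, tuning $\alpha$ gives $n_T\le\eta T+\tilde O(\sqrt{\eta Td^3L}+d^3L)$.

## IV. A Lower Bound for All Learners

Let $1\le k\le d-3$, and put $j=d-k$, $\ell=\lfloor j/3\rfloor$ and $n=d-\ell$. Then $\ell\ge j/5$ and $n-k-1\ge j/3$.

Draw an $n\times\ell$ matrix $Z$ with independent standard normal entries, and an independent uniform unit vector $w\in\Re^\ell$. Both stay fixed and hidden. For a parameter $\sigma\in(0,1)$, the examples are independent copies of

$$x=(g,\ Z^Tg+\sigma g'),\qquad g\sim\mathcal N(0,I_n),\quad g'\sim\mathcal N(0,I_\ell), \tag{4.13}$$

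with $g$ and $g'$ independent. The target is $w^*=\sigma^{-1}(-Zw,w)$, so that $w^*\cdot x=w\cdot g'$. In this section the learner is told the real *response* $w^*\cdot x$, and not merely its sign.

*Theorem 4.1:* Let $\sigma\le d^{-C}$ and $T\le cH\ln(1/\sigma)$. For any $k$-measurement learner that uses $T$ examples and outputs $\hat h$, each of the events

$$P_x[\hat h(x)\ne\mathrm{sgn}(w^*\cdot x)]<\tfrac13,\qquad E_x(\hat h(x)-w^*\cdot x)^2<\tfrac34E_x(w^*\cdot x)^2$$

has probability at most $0.55$, over $Z$, $w$ and the run of the learner.

We may assume $T\ge1$ and, by adding columns, that every $U_t$ has rank $k$. Split $U_t$ into its first $n$ rows $U'_t$ and its last $\ell$ rows $U''_t$. Then

$$U_t^Tx_t=Y_t^Tg_t+\sigma U_t''^Tg'_t,\qquad Y_t=U'_t+ZU''_t.$$

The measurements carry information about $g'$, and hence about $w$, only in directions where $Y_t$ is very small. We quantify this by the $\ell\times\ell$ matrix

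$$B_t=U''_t(Y_t^TY_t)^{-1}U_t''^T, \tag{4.14}$$

which is unchanged by invertible column operations on $U_t$.

The proof has two steps. We first show that $\sum_tB_t$ can be large in only a few directions. We then show that the learner finds out almost nothing about $w$ in the other directions.

### A. Information About the Hidden Matrix

We use Hardy's inequality [21] in the following form. If $\mathcal A\subset\Re^n$ is an affine subspace of codimension $q\ge3$ and $\psi\in W^{1,2}(\Re^n)$, then

$$\int\frac{\psi(a)^2}{\mathrm{dist}(a,\mathcal A)^2}\,da\le\frac4{(q-2)^2}\int\|\nabla\psi\|^2\,da. \tag{4.15}$$

This is the classical inequality on $\Re^q$, integrated over the directions parallel to $\mathcal A$.

*Lemma 4.2:* With probability at least $0.98$,

$$\frac1\ell\ln\det\Big(I+\sum_{t\le T}B_t\Big)\le\frac{114\,T}{H}+\ln(10^4d^3T).$$

*Proof:* Let $h_t=Y_t^Tg_t$. Let $\mathcal F_t$ be generated by the learner's randomness, $w$, all the vectors $g'_i$, and $h_1,\dots,h_{t-1}$. Then $U_t$ is $\mathcal F_t$-measurable. The conditional density of $Z$ given $\mathcal F_t$ is

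$$\rho_t(Z)\propto e^{-\|Z\|_F^2/2}\prod_{i<t}\mathcal N\big(h_i;\,0,\,Y_i(Z)^TY_i(Z)\big).$$

For fixed $U_i$ of rank $k$, the set of $Z$ for which $Y_i(Z)$ is rank deficient is algebraic and has codimension at least $n-k+1\ge3$. To see this, use column operations to make the nonzero columns of $U''_i$ independent. The corresponding columns of $Y_i$ then range freely with $Z$, and the other columns are fixed and independent.

Off these sets $\rho_t$ is smooth and positive. Define the score and its $\ell\times\ell$ second moment by

$$S_t=\nabla_Z\ln\rho_t(Z),\qquad J_t=E[S_t^TS_t\mid\mathcal F_t].$$

We have $J_1=nI$. Almost every line in a coordinate direction misses the exceptional sets. Hence $\sqrt{\rho_t}\in W^{1,2}$ whenever $J_t$ is finite. Steps 1) and 2) below show by induction that it is finite almost surely.

1) *Growth of $J_t$.* Write $W=Y_t^TY_t$ and $h_t=W^{1/2}\nu$. Given $Z$ and $\mathcal F_t$, $\nu\sim\mathcal N(0,I_k)$. Differentiating the normal density gives

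$$S_{t+1}-S_t=Y_tW^{-1/2}(\nu\nu^T-I)W^{-1/2}U_t''^T.$$

This has conditional mean zero, and $E(\nu\nu^T-I)^2=(k+1)I$. Therefore

$$E[J_{t+1}\mid\mathcal F_t]=J_t+(k+1)E[B_t\mid\mathcal F_t]. \tag{4.16}$$

2) *Bounding $B_t$ in terms of $J_t$.* Put $\Lambda_1=I$ and $K_t=J_t+\Lambda_t$. By column operations, arrange that the nonzero columns $e_1,e_2,\dots$ of $U''_t$ come first and are orthonormal for the inner product given by $K_t^{-1}$. There are at most $k'=\min(k,\ell)$ of them. Define

$$\Lambda_{t+1}=\Lambda_t+d^{-2}\sum_ie_ie_i^T,\qquad Q_t=\mathrm{tr}(K_t^{-1}B_t)=\sum_i(W^{-1})_{ii},$$

where both sums run over the nonzero columns. A positive semidefinite matrix is bounded by its trace times the identity, so

$$B_t\preceq Q_t\sum_ie_ie_i^T. \tag{4.17}$$

The entry $(W^{-1})_{ii}$ is the inverse squared distance from column $i$ of $Y_t$ to the span of the other $k-1$ columns. Use the linear coordinates $Z=Z^0+a(K_t^{-1}e_i)^T$, where $Z^0e_i=0$ and $a\in\Re^n$. Changing $a$ translates column $i$ of $Y_t$ by the same amount and leaves the other columns fixed. Moreover $\nabla_a\ln\rho_t=S_tK_t^{-1}e_i$.

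For fixed $Z^0$, apply (4.15) to $\sqrt{\rho_t}$ as a function of $a$, with $q=n-k+1$. Integrating over $Z^0$ gives

$$E[(W^{-1})_{ii}\mid\mathcal F_t]\le\frac{e_i^TK_t^{-1}J_tK_t^{-1}e_i}{(n-k-1)^2}\le\frac9{j^2},$$

because $J_t\preceq K_t$. Thus

$$E[Q_t\mid\mathcal F_t]\le9k'/j^2\le1. \tag{4.18}$$

3) *The potential.* We have $k'/\ell\le\min(5k/j,1)\le6k/d$. By (4.16) and (4.18),

$$\frac1\ell\,\mathrm{tr}\big(K_t^{-1}E[K_{t+1}-K_t\mid\mathcal F_t]\big)\le\frac1\ell\left(\frac{9(k+1)k'}{j^2}+\frac{k'}{d^2}\right)\le\frac{114}{H}.$$

The function $\det^{1/\ell}$ is concave on positive definite matrices. Also $\det(K+K')\le\det K\cdot\exp\mathrm{tr}(K^{-1}K')$ for $K'\succeq0$. Jensen's inequality and $K_1=(n+1)I\preceq dI$ give

$$E[(\det K_{T+1})^{1/\ell}]\le d\,e^{114T/H}.$$

By Markov's inequality, with probability at least $0.98$ we have both $(\det K_{T+1})^{1/\ell}\le100\,d\,e^{114T/H}$ and $\sum_tQ_t\le100T$. In that case (4.17) gives

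$$I+\sum_tB_t\preceq100Td^2\Lambda_{T+1}\preceq100Td^2K_{T+1},$$

and the lemma follows. ■

### B. Information About the Target

We define increasing subspaces of $\Re^\ell$, starting with $\mathcal V_0=\{0\}$. Let $P_t$ be the orthogonal projection on $\mathcal V_t$. Obtain $\mathcal V_t$ by adjoining to $\mathcal V_{t-1}$ all eigenvectors of $(I-P_{t-1})B_t(I-P_{t-1})$ with eigenvalue above $1/\sigma$. Thus $\mathcal V_t$ is determined by $Z$ and $U_1,\dots,U_t$, and

$$v^TB_tv\le\|v\|^2/\sigma\qquad\text{for } v\perp\mathcal V_t. \tag{4.19}$$

*Lemma 4.3:* $\dim\mathcal V_T\cdot\ln(1/\sigma)\le\ln\det(I+\sum_tB_t)$.

*Proof:* Choose the adjoined eigenvectors orthonormal. If $q$ is adjoined at instant $t$ with eigenvalue $\lambda_q$, let $b_q=B_tq/\sqrt{\lambda_q}$. For fixed $t$ the vectors $B_t^{1/2}q/\sqrt{\lambda_q}$ are orthonormal, so the corresponding matrices $b_qb_q^T$ sum to at most $B_t$.

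Also $b_q-\sqrt{\lambda_q}\,q\in\mathcal V_{t-1}$. Hence the Gram matrix $G$ of all the $b_q$ has determinant $\prod_q\lambda_q$. Therefore

$$\det\Big(I+\sum_tB_t\Big)\ge\det(I+G)\ge\sigma^{-\dim\mathcal V_T}.\qquad■$$

*Proof of Theorem 4.1:* We have $T\le cd^3\ln(1/\sigma)$. For small $c$ and large $C$, Lemmas 4.2 and 4.3 give $\dim\mathcal V_T\le\ell/400$ with probability at least $0.98$. We may also assume $2T\sqrt\sigma\le0.01$.

Condition on $Z$, $w$ and the past, and put

$$\Sigma_t=Y_t^TY_t+\sigma^2U_t''^TU''_t,\qquad\Gamma_t=\sigma\Sigma_t^{-1/2}U_t''^T.$$

Then $\Gamma_t^T\Gamma_t\preceq I$ and $\Gamma_t^T\Gamma_t\preceq\sigma^2B_t$. The observation at instant $t$ can be generated as

$$U_t^Tx_t=\Sigma_t^{1/2}\xi_t,\qquad w^*\cdot x_t=(\Gamma_tw)\cdot\xi_t+\sqrt{1-\|\Gamma_tw\|^2}\;\xi'_t, \tag{4.20}$$

with fresh independent standard normal $\xi_t\in\Re^k$ and $\xi'_t\in\Re$.

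Consider a *modified* experiment in which $w$ is replaced by $P_tw$ on the right side of (4.20). By (4.19), $\|\Gamma_tw-\Gamma_tP_tw\|\le\sqrt\sigma$. Suppose $\|P_tw\|\le1/2$. Then the modified response has conditional variance at least $3/4$, and the two conditional variances differ by at most $2\sqrt\sigma$. The relative entropy of the true observation with respect to the modified one is thus at most $5\sigma$. By Pinsker's inequality, their total variation distance is at most $2\sqrt\sigma$.

Stop either experiment, before the observation at instant $t$, if $\dim\mathcal V_t>\ell/400$ or $\|P_tw\|>1/2$. The two stopped experiments are within $0.01$ in total variation. In the true experiment, the dimension limit is exceeded with probability at most $0.02$. It therefore suffices to prove two claims about the modified experiment.

a) It stops with the dimension limit intact with probability at most $0.01$.

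b) It runs to the end and $\hat h$ is accurate with probability at most $1/2$.

Fix $Z$, the learner's randomness and all $\xi_t,\xi'_t$. The modified run now depends on $w$ only through the coordinates $o_i=w\cdot q_i$ along the successively adjoined vectors. Whether another vector is adjoined, and which one, is determined by the earlier coordinates. At the end of the run, complete the $q_i$ to an orthonormal basis by a fixed rule. By rotational invariance and induction, $(o_1,\dots,o_\ell)$ is uniform on the sphere.

The sum of the squares of the first $\lfloor\ell/400\rfloor$ coordinates has mean at most $1/400$. It exceeds $1/4$ with probability at most $0.01$, which proves a).

For b), consider the runs that do not stop, and let $\bar w=2P_Tw-w$. The map $w\mapsto\bar w$ negates the unused coordinates. It therefore preserves the uniform measure, the run and the output $\hat h$. Moreover

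$$w\cdot\bar w=2\|P_Tw\|^2-1\le-1/2.$$

The distribution of $x$ does not involve $w$. Under it, the labels given by $w$ and $\bar w$ disagree with probability at least $2/3$, and their responses are at $L^2$ distance at least $\sqrt3$. In either sense of accuracy, $\hat h$ cannot be accurate for both. This proves b). ■

## V. Special Cases of Gaussian Examples and of a Single Reinforcement

### A. Gaussian Examples

For Gaussian examples the bound of Section IV is exact in all three parameters. The upper bound uses recursive preconditioning, as in [22].

*Theorem 5.1:* Let $d\ge6$, $2\le k\le d/2$ and $d^C\le\kappa\le2^{2^d}$. Suppose $x\sim\mathcal N(0,\Sigma)$ with unknown $\kappa^{-1}I\preceq\Sigma\preceq I$, and $y=\mathrm{sgn}(w^*\cdot x)$. The least number of examples with which a $k$-measurement learner can guarantee error at most $1/4$ with probability $3/4$ is $\Theta(d^3\ln\kappa/k^2)$.

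Moreover, $\Omega(H\ln\kappa)$ examples are necessary for all $1\le k\le d-3$ and $\kappa\ge d^C$. The same holds for reaching relative squared error $1/2$ from the responses $w^*\cdot x$.

*Proof:* For the lower bounds take $\sigma=\kappa^{-1/3}$ in (4.13). The linear map from $(g,g')$ to $x$ has norm at most $1+\|Z\|$, and its inverse has norm at most $(1+\|Z\|)/\sigma$. With probability at least $0.99$, $\|Z\|\le10d$. In that case the covariance of $x/(11d)$ lies between $\sigma^2(11d)^{-4}I\succeq\kappa^{-1}I$ and $I$. Since $0.99\cdot3/4>0.55$, Theorem 4.1 applies.

For the upper bound, the learner keeps a matrix $A$, initially $I$, such that $a=A^Tx$ has covariance $G\preceq I$. Split the coordinates of $a$ into $O(d/k)$ blocks of size at most $k/2$. For every ordered pair of blocks, estimate the corresponding block of $G$ from $n_0$ fresh examples. Let $\hat G$ be the symmetrized result.

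Let $v$ be a unit vector with blocks $v_i$. Then $v^T(\hat G-G)v$ is a sum of independent centered terms, with $n_0$ terms of subexponential norm $O(\|v_i\|\|v_{i'}\|/n_0)$ for each pair $(i,i')$. By Bernstein's inequality [23], its absolute value exceeds $s\le1$ with probability at most $2e^{-cn_0s^2}$. Take a union bound over a $1/4$-net of size $9^d$. With $n_0=O(d/s^2)$, we get $\|\hat G-G\|\le s$ except with probability $e^{-d}/100$. This uses $O(d^3/(ks)^2)$ examples.

Take $s=1/10$ and replace $A$ by $A(\hat G+I/10)^{-1/2}$. Since $G\preceq\hat G+I/10\preceq G+I/5$, the new covariance $G'$ satisfies

$$G'\preceq I,\qquad\|G'^{-1}\|\le1+\|G^{-1}\|/5.$$

After $\lceil\log_5\kappa\rceil\le2^d$ stages, $I/3\preceq G\preceq I$ with probability at least $0.99$.

Finally, with $f=A^{-1}w^*$, we have $E[ya]=\sqrt{2/\pi}\,Gf/\sqrt{f^TGf}$. Estimate this vector blockwise from $O(d^2/k)$ examples, and estimate $G$ once more, both to a small constant accuracy. This determines the direction of $f$ to a small angle. As $G$ is well conditioned, the resulting halfspace has error at most $1/4$. ■

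*Remark 5.1:* With $k=d$, the responses on $d$ examples determine $w^*$ for every $\kappa$. For least squares, restricting the learner to two loss evaluations per example thus costs a factor $\Omega(d^2\log\kappa)$, although the loss is convex and free of noise.

### B. A Single Binary Reinforcement

The next result is in the spirit of [13]. It shows that the second reinforcement in (2.4) cannot be dropped.

*Theorem 5.2:* Let $d\ge4$ and $T+1\le1/(100\gamma^2)$. Consider any learner that receives one binary reinforcement on each of $T$ examples and outputs a halfspace. There is a noise-free distribution with margin $\gamma$ on which it achieves error at most $1/4$ with probability less than $1/3$.

*Proof:* Let $w^*$ be uniform on the sphere. Take $x=\sqrt{1-\gamma^2}\,g+\gamma yw^*$, where $y$ is a fair sign and $g$ is a uniform unit vector orthogonal to $w^*$.

Let $\bar r(u)=1-2\,\mathrm{err}(u)$, and let $\psi$ be the angle between $u$ and $w^*$. The component of $g$ along a unit vector orthogonal to $w^*$ has a symmetric density bounded by $\sqrt{d/(2\pi)}$. Since $\gamma\le1/10$, this gives $|\bar r(u)|\le\sqrt d\,\gamma|\cot\psi|$. For fixed $u$, $E\cot^2\psi=1/(d-3)$, so $E[\bar r(u)^2]\le4\gamma^2$.

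Let $\mathcal E$ be the event that one of the $T$ queries, or the output, has $|\bar r|\ge1/2$. Success implies $\mathcal E$. The probability of $\mathcal E$ is unchanged if queries with $|\bar r|\ge1/2$ are answered by fair coins. Call this the truncated experiment.

In the null experiment all answers are fair coins. There the queries and the output are independent of $w^*$, so $\mathcal E$ has probability at most $16(T+1)\gamma^2\le0.16$. For $|s|\le1/2$ we have $-\frac12\ln(1-s^2)\le s^2$. So the relative entropy of the null experiment with respect to the truncated one is at most $4T\gamma^2\le0.04$. By Pinsker's inequality, $P(\mathcal E)\le0.16+\sqrt{0.02}<1/3$. ■

## VI. Application of the Team to Concept Learning

We now let the examples be independent draws from an arbitrary distribution with margin $\gamma$, with noise rates $\nu_x\le\eta$.

*Theorem 6.1:* Let $\eta<1/2$, $\gamma$, and $\epsilon,\delta\in(0,1/2)$ be given. From two binary reinforcements on each of

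$$\tilde O\!\left(d^3L\,\frac{\eta+\epsilon}{\epsilon^2}\right)$$

examples, with $O(d^2)$ operations per example, one can find $u$ such that $\mathrm{err}(u)\le\eta+\epsilon$ with probability at least $1-\delta$.

*Proof:* We bound the failure probability by $O(\delta)$, which suffices after rescaling $\delta$. Run the team with $\alpha=\epsilon/(12(\eta+\epsilon))$, and let $p_t=\mathrm{err}(u_t)$. Given the past and $u_t$, an error occurs with probability $p_t$. Hence

$$E\exp\Big((1-e^{-\alpha})\sum_tp_t-\alpha n_T\Big)\le1.$$

Since $1-e^{-\alpha}\ge\alpha/(1+\alpha)$, with probability at least $1-\delta$ we have $\sum_tp_t\le(1+\alpha)(n_T+\ln(1/\delta)/\alpha)$. By Theorem 3.3, the average of the $p_t$ is then at most $\eta+\epsilon/2$, once $T\ge CNR^2L(\eta+\epsilon)/\epsilon^2$.

It remains to select one hypothesis. For a uniformly random instant $t$, let $s=\eta+\epsilon-p_t$, so that $E[s]\ge\epsilon/2$. Let $\epsilon_i=2^i\epsilon/4$, for $0\le i<i_0$, list the numbers of this form that do not exceed $\eta+\epsilon$. Then

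$$s\le\epsilon/4+\sum_i\epsilon_i\,I\{s\ge\epsilon_i\},$$

so $P[s\ge\epsilon_i]\ge2^{-i}/i_0$ for some $i$.

For every $i$, choose $\lceil2^ii_0\ln(1/\delta)\rceil$ random instants in advance and keep their hypotheses. Test each on $\tilde O((\eta+\epsilon)/\epsilon_i^2)$ fresh examples, and accept it if its observed error rate is at most $\eta+\epsilon-\epsilon_i/2$. By Chernoff bounds, with probability at least $1-2\delta$, some hypothesis is accepted and every accepted one has error at most $\eta+\epsilon$. The tests use $\tilde O((\eta+\epsilon)/\epsilon^2)$ examples in all. ■

*Remark 6.1:* If the noise rate equals $\eta$ everywhere, the output disagrees with the target on a set of probability at most $\epsilon/(1-2\eta)$. Strictly separable examples with integer coordinates of $B$ bits have $L=O(d(B+\log d))$, by Cramer's rule. For them the bound is polynomial with no separate margin assumption. Nominal attributes can be included through indicator coordinates, and a threshold through a constant coordinate.

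*Theorem 6.2:* Let $1\le k\le d-4$, $\gamma\le d^{-C}$ and $\epsilon\le1/5$. Suppose a $k$-measurement learner achieves error at most $\epsilon$ with probability $3/4$ on every noise-free distribution with margin $\gamma$. Then it uses $\Omega(H\ln(1/\gamma)/\epsilon)$ examples. In particular, no number of examples suffices for all margins.

*Proof:* Use (4.13) in dimension $d-1$, with $\sigma=\sqrt\gamma$. Note that $H(d-1,k)\ge H(d,k)/3$.

Given $Z$ and $w$, let $\pi$ be the probability that $|w^*\cdot x|<2\gamma\|w^*\|\|x\|$. This event requires either $|w\cdot g'|<2\sqrt\sigma$ or $\|(-Zw,w)\|\,\|x\|>\sigma^{-1/2}$. The two norms have second moments at most $d$ and $d^2$. Therefore $E[\pi]\le2d^2\sqrt\sigma$.

Define a distribution on $\Re^d$ as follows. With probability $5\epsilon$, draw $x$ from (4.13) conditioned on the complement of the above event, and append a zero. Otherwise take $\mathbf e_d$ with label $+1$. This distribution has margin $\gamma$ with respect to $(w^*/\|w^*\|,1)/\sqrt2$.

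Suppose the learner uses $T'$ examples, and that $T=\lfloor100\epsilon T'\rfloor$ satisfies the bound in Theorem 4.1. Simulate it, supplying the examples $\mathbf e_d$ ourselves. With probability at least $0.95$, at most $T$ examples of the first kind are needed. When the learner succeeds, its error on examples of the first kind is at most $1/5$.

Removing the conditioning changes the probability of success by at most $TE[\pi]\le0.01$. It raises the error by at most $\pi$, and $P[\pi>1/8]\le0.01$. We obtain a learner for (4.13) with error below $1/3$ with probability at least $0.68$. This contradicts Theorem 4.1. ■

## VII. Discussion

In this paper we studied how many examples are needed to learn a halfspace from a few evaluations on each. With one binary reinforcement, the number can be exponential in $\log(1/\gamma)$. With two, an incremental team of automata needs $\tilde O(d^3\log(1/\gamma)/\epsilon)$ noise-free examples under every distribution with margin $\gamma$. For small margins, no fixed number of exact measurements improves on this by more than logarithmic factors. For ill-conditioned Gaussian examples, $k\le d/2$ measurements reduce the requirement by a factor of order $k^2$.

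Both bounds have the same source. To find the $d$ parameters of the target, the learner must in the worst case also find about $d^2$ parameters describing the shape of the examples. It needs each to about $\log(1/\gamma)$ bits, and it acquires them through correlations between evaluations on the same example.

The results have some limits. Our team keeps a full matrix and uses common random signals, unlike the independent automata of [1], and we count operations on real numbers. Under variable noise it guarantees error $\eta+\epsilon$ rather than the Bayes risk, a restriction that is expected in view of [9], [10]. We have not shown that the noise-dependent term in Theorem 6.1 is optimal. The lower bound assumes that the $k$ measurements of one example are chosen together. Finally, the gain of $k^2$ for growing $k$ is attained here only for Gaussian examples, and whether it can be attained for all distributions remains open.
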